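# Lower Bounds for In-Context Score Operators: The Exact Price of Attention and the Role of Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context score operator estimates the score of an unseen distribution from a prompt of $n$ samples. Xu, Shen, Lu, Liao and Lai showed that softmax attention, in the form of the Nadaraya–Watson estimator, has squared score error $O(D/(n\sigma^{d+4}))$ at noise level $\sigma$ for every distribution on a $d$-dimensional manifold in $\mathbb R^D$. We determine how far this bound can be improved. When the reach, volume and diameter of the manifold are controlled, the minimax error is of order $1/(n\sigma^{d+2})$ for any amount of pretraining, with no logarithm and no dependence on $D$. Attention misses this rate in low dimension, and we find its exact loss: a factor $1/\sigma$ on curves, a factor $\log^{1/4}(en\sigma^2)$ on surfaces, and a constant for $d\ge3$. When only covering numbers are controlled, as in the original bound, the log-free rate fails for every learner. We construct manifolds on which a factor $\log n/\log\log n$ is unavoidable, and show that attention loses at most $\log n$ for $d\ge2$. For the time-averaged loss at the original cutoff, the finite-context term $n^{-2/(d+6)}$ improves to the optimal $n^{-6/(d+6)}$.

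## 1 Introduction

Diffusion models generate data by following the score of a noised target distribution. When the target changes from task to task, one would like a single network that reads a few examples and returns the corresponding score without retraining.

Xu et al. [1] formalize this as in-context score operator learning. They show that a transformer represents the Nadaraya–Watson estimator of the score exactly, and they bound the error of that estimator by a covering number. Their bound needs no truncation of the estimator and no smoothness or lower bound for the density. It is not accompanied by a lower bound, so it leaves open both the true error of attention and whether another operator can do better.

This paper answers both questions. Our contributions are the following.

- **The minimax rate.** On a manifold of bounded geometry, the minimax score error is of order $1/(n\sigma^{d+2})$. The lower bound applies even to a learner who knows the meta-distribution.
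- **The exact price of attention.** We determine the worst-case error of attention up to constants in every dimension. It is suboptimal exactly when $d\le2$. On surfaces the loss is the fourth root of a logarithm.
- **The role of reach.** Under the covering-number hypothesis alone, every learner can be forced to lose a factor $\log n/\log\log n$. For $d\ge2$ this is sharp up to $\log\log n$.
- **The finite-context term.** We obtain matching bounds for the time-averaged excess risk of [1].

### 1.1 Related work

Besides [1], the closest results at a fixed noise level concern regularized kernel scores in Euclidean space [2, 3, 4]. They need no density lower bound, but they lose logarithmic factors and depend on the ambient dimension. Dou et al. [5] obtain sharp rates for Hölder densities bounded above and below. Liu [7] obtains sharp rates when only noisy samples are observed, which is a different experiment. The manifold results [8, 9] assume regular densities.

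For the time-averaged loss, Luo et al. [6] prove the rate $1/(n\sigma^d)$ on balls and linear subspaces by adding a Gaussian background to the empirical measure. Corollary 1 extends that rate to curved manifolds. Time averaging hides the logarithmic effects in Theorems 2 and 3, for which we know no precedent. That independent pretraining cannot defeat a Bayesian lower bound is also used in [10, 11].

Several ingredients are borrowed. Localization to cells followed by Jensen's inequality comes from [1]. Our background measure is the manifold analogue of the one in [6], and gives the Dirichlet-process predictive rule [12]. Lemma 2 is a form of Assouad's method [13]. The construction for Theorem 3 was guided by Nazarov's polytopes of large Gaussian perimeter [14], the random energy model [15], and the use of binary subspaces in place of a hypercube in [16].

**Organization.** Sections 2 and 3 define the risks and the operators. Section 4 states the results and outlines the proofs, and Section 5 discusses limitations. Complete proofs are in the appendices.

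## 2 Problem Setup

### 2.1 Background on Diffusion Models

As in [1], the noised sample is $x(t)=\alpha(t)x+\sigma(t)Z$, where $Z\sim\mathcal N(0,I_D)$ and

$$\alpha(t)=e^{-\frac12\int_0^t\beta},\qquad \sigma^2=1-\alpha^2,\qquad \beta(t)=0.1+19.9\,t .$$

Put $h=\sigma/\alpha$, so that $h\sim\sigma$ at small times. For a finite measure $\nu$, define the posterior mean

$$m_\nu(y)=\frac{\int x\,e^{-|y-x|^2/2h^2}\,d\nu(x)}{\int e^{-|y-x|^2/2h^2}\,d\nu(x)},$$

and let $\mathrm{Cov}_\nu(y)$ be the posterior covariance. The score of a task $\rho$ at time $t$ is $-\sigma^{-2}[x-\alpha\,m_\rho(x/\alpha)]$.

### 2.2 In-Context Score Function Learning

Tasks are probability measures on a compact smooth $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ without boundary. They are drawn from a meta-distribution $\mu$. Given $\rho$, the clean query $X_0$ and the prompt $X_1,\dots,X_n$ are i.i.d. from $\rho$.

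Any score operator is obtained by replacing $m_\rho$ with a measurable function $G$ of the prompt, the noisy query and $h$. With $Y=X_0+hZ$, set

$$\mathcal E_h(G,\rho)=h^{-2}\,\mathbb E|G(X_{1:n};Y)-m_\rho(Y)|^2 .$$

**The squared score error at time $t$ equals $\sigma^{-2}\mathcal E_h$.** Since $dt/\sigma^2=2\,dh/(\beta h)$, the excess risk $\mathcal L_n(T)-\mathcal L(T^*)$ of [1] is

$$\mathcal R(G,\mu)=\frac{2}{1-\delta}\int_{h(\delta)}^{h(1)}\mathbb E_{\rho\sim\mu}\,\mathcal E_h(G,\rho)\,\frac{dh}{\beta h}. \tag{1}$$

Our lower bounds for general learners concern the Bayes error

$$\mathcal B_h(\mu)=\inf_G\ \mathbb E_{\rho\sim\mu}\,\mathcal E_h(G,\rho).$$

The training set is independent of the test task. Hence $\mathcal B_h(\mu)$ bounds from below the error of every trained operator, whatever the architecture and the numbers of tasks, episodes and noise draws.

## 3 Methodology

We compare two operators:

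$$\mathcal K=m_{\sum_{i=1}^n\delta_{X_i}},\qquad \mathcal K^+=m_{\sum_{i=1}^n\delta_{X_i}+h^{-d}\mathrm{vol}_{\mathcal M}} .$$

**Attention.** The operator $\mathcal K$ is the Nadaraya–Watson estimator. Lemma 1 of [1] realizes it by a transformer for noise in any prescribed ball, with bounded output elsewhere. Enlarging the ball changes only the weight budget, so our upper bounds for $\mathcal K$ also hold for that transformer.

Let $A_{\mathcal M}=\sup_{0<r\le1}r^d\mathcal N(\mathcal M,r)$, where $\mathcal N$ is the covering number. For $\mathcal M\subset[-b,b]^D$, the estimate in [1] reads

$$\mathcal E_h(\mathcal K,\rho)\le \frac{C_d\,Db^2A_{\mathcal M}}{nh^{d+2}}. \tag{2}$$

**Attention with a background.** The operator $\mathcal K^+$ adds about one unit of mass to each ball of radius $h$. It uses the common manifold, but no other information about $\mu$.

## 4 Theoretical results

### 4.1 Error at a Fixed Noise Level

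We use one of two hypotheses. Constants $c,C,h_0$, and those hidden in $\asymp$, depend only on $d$, on $\Gamma$, and on $\gamma$ where it appears. They never depend on $D$.

**Assumption 1 (Bounded geometry).** The reach of $\mathcal M$ is at least $1/\Gamma$. Its volume and diameter are at most $\Gamma$.

**Assumption 2 (Covering numbers only).** Both $A_{\mathcal M}$ and the diameter of $\mathcal M$ are at most $\Gamma$.

The first two theorems hold in the range

$$h\le h_0,\qquad h^{-d}\le n\le e^{1/h}. \tag{3}$$

**Theorem 1 (Minimax error).** *Under Assumption 1 and (3),*

$$\frac{c}{nh^d}\le\sup_\mu\mathcal B_h(\mu)\le\sup_\rho\mathcal E_h(\mathcal K^+,\rho)\le\frac{C}{nh^d}.$$

**Theorem 2 (Exact error of attention).** *Under Assumption 1 and (3),*

$$\sup_\rho\mathcal E_h(\mathcal K,\rho)\asymp\frac{\psi_d}{nh^d},\qquad \psi_d=\begin{cases}1/h,&d=1,\\ \log^{1/4}(enh^2),&d=2,\\ 1,&d\ge3.\end{cases}$$

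**Theorem 3 (Covering numbers cost a logarithm).** *Fix $d\ge2$ and $0<\gamma<1/d$. Let $h=n^{-\gamma}$ with $n$ large.*

*(a) Under Assumption 2, $\ \sup_\rho\mathcal E_h(\mathcal K,\rho)\le C\log n/(nh^d)$.*

*(b) There is a finite disjoint union of round $d$-spheres $\mathcal M$, with reach at least $h$ and with $A_{\mathcal M}$, volume and diameter at most $C_d$, that carries a meta-distribution $\mu$ with*

$$\mathcal B_h(\mu)\ge\frac{c}{nh^d}\cdot\frac{\log n}{\log\log n}.$$

In all our lower bounds, the tasks can be taken to have smooth positive densities. They therefore satisfy the quasi-uniformity assumption of [1], whose constants may depend on the task.

### 4.2 Generalization Error Analysis

For the time-averaged risk, we keep the background of $\mathcal K^+$ equal to $h(\delta)^{-d}\mathrm{vol}_{\mathcal M}$ at all times.

**Corollary 1 (Finite-context error).** *Under Assumption 1, fix $0<\gamma\le1/d$ and let $\sigma(\delta)=n^{-\gamma}$. For large $n$,*

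$$\sup_\mu\mathcal R(\mathcal K,\mu)\asymp\frac1{n\,\sigma(\delta)^{\max(d,2)}},\qquad \sup_\mu\inf_G\mathcal R(G,\mu)\asymp\sup_\mu\mathcal R(\mathcal K^+,\mu)\asymp\frac1{n\,\sigma(\delta)^{d}} .$$

Three consequences follow.

1. **The finite-context rate can be cubed, and no more.** At the cutoff $\sigma(\delta)=n^{-1/(d+6)}$ of [1], the approximation error $Dn^{-2/(d+6)}$ becomes $n^{-6/(d+6)}$. Attention attains this for $d\ge2$, and no pretraining improves it in the worst case.
2. **Intrinsic dimension decides whether attention is optimal.** At a fixed noise level, a background improves the worst-case rate on every curve and surface, and on no manifold of higher dimension, under Assumption 1.
3. **Reach is needed to remove the logarithm.** For $d\ge2$ and bounded diameter, the excess factor $D/h^2$ in (2) can be replaced by $\log n$ using covering numbers alone. No estimator can replace it by $o(\log n/\log\log n)$ under that hypothesis.

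### 4.3 Proof Outline

From now on we rescale by $L=1/h$. The manifold becomes $M=L\mathcal M$ and the noise becomes standard, with density $\phi$. Write

$$\ell_z(v)=\phi(z-v)/\phi(z)=e^{\langle z,v\rangle-|v|^2/2}.$$

**Leave-one-out reduction.** Take $x_0,\dots,x_n\in M$ and $\eta\in\{0,1\}$. Put $\nu=\sum_j\delta_{x_j}+\eta\,\mathrm{vol}_M$ and $\nu_i=\nu-\delta_{x_i}$. Then $m_{\nu_0}$ is $\mathcal K$ for $\eta=0$ and $\mathcal K^+$ for $\eta=1$. Define

$$u_i(z)=\log\int\ell_z(x-x_i)\,d\nu_i(x),\qquad w_i=\frac1{1+e^{u_i}},$$

$$Q_i=\mathbb E\big[w_i(Z)|\nabla u_i(Z)|^2\big],\qquad B=\int_M\mathbb E\operatorname{tr}\mathrm{Cov}_\nu(x+Z)\,d\mathrm{vol}(x).$$

The function $u_i$ is convex, and $\nabla u_i(z)=m_{\nu_i}(x_i+z)-x_i$.

**Lemma 1 (Reduction).** *If the $x_i$ are i.i.d. from $\rho$, then*

$$\mathcal E_h(m_{\nu_0},\rho)\le\frac1{n+1}\,\mathbb E\Big[2\sum_iQ_i+\eta B\Big].$$

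**Proposition 1 (Deterministic bound).** *Under Assumption 1 and (3), the following holds for all $x_0,\dots,x_n\in M$. If $\eta=0$, then $\sum_iQ_i\le C\psi_dL^d$. If $\eta=1$, then $\sum_iQ_i+B\le CL^d$.*

Informally, suppose that a point has nearest-neighbour distance $r$ and that deleting it moves the output by $R$. Convexity limits its cost to $\min(R^2,Rr^2)$. We show that it also owns a tube of volume about $Rr^{d-1}$. The tube pays for the cost when $d\ge3$. When $d=2$ it can fall short by a factor $\sqrt R$, and $R^2$ can be logarithmic.

**Lower bounds.** These rest on atoms that appear about once per prompt.

**Lemma 2 (Undetectable atoms).** *Let $\nu$ be a finitely supported measure of total mass $n$, with atoms of mass one at $x_1,\dots,x_P$. For $\omega\in\{0,1\}^P$ put $\nu_\omega=\nu+\sum_l\omega_l\delta_{x_l}$. Let $\mu$ be the law of the normalization of $\nu_\omega$ for uniform $\omega$. Suppose that on Borel sets $\Omega_l$,*

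$$\phi(y-x_l)\ge c_1(\nu*\phi)(y)\quad\text{and}\quad|m_{\nu_\omega}(y)-x_l|\ge R\ \text{ for all }\omega .$$

*Then*

$$\mathcal B_h(\mu)\ge \frac{c\,c_1^3R^2}{n}\sum_l\mathbb P(x_l+Z\in\Omega_l).$$

For Theorem 2 on surfaces, we surround heavy atoms by rings of about $\sqrt R$ light atoms at radius $R$. For Theorem 3, each light atom faces many heavy atoms in nearly orthogonal directions. The heavy atoms must be shared so that they do not inflate the covering number, and binary subspaces provide this sharing.

## 5 Conclusion

We determined the minimax score error and the worst-case error of attention on manifolds of bounded geometry. We also showed that almost a full logarithm is unavoidable when only covering numbers are controlled.

A factor $\log\log n$ remains between the two parts of Theorem 3. Our hard tasks have density ratios that may grow with $n$, so the lower bounds are not claimed under uniform density bounds. The statistical terms in the analysis of empirical risk minimization in [1] are not addressed.

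## References

1. W. Xu, Z. Shen, Y. Lu, W. Liao, R. Lai. Transformer-based in-context score operator learning for diffusion models. arXiv:2610.13690.
2. K. Zhang, C. H. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. ICML, 2024.
3. A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. COLT, 2024.
4. C. Cai, G. Li. Minimax optimality of the probability flow ODE for diffusion models. Preprint, 2025.
5. Z. Dou, S. Kotekal, Z. Xu, H. H. Zhou. From optimal score matching to optimal sampling. Preprint, 2024.
6. W. Luo, N. K. Chada, S. Zhang, L. Yu. Robustness of diffusion models under distribution shift. arXiv:2609.27546.
7. J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.
8. I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high dimensions. Preprint, 2024.
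9. Y. Lyu, T. M. Nguyen, Y. Qian, X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508.
10. G. Fu, T. Wakayama, R. Kawata, A. Nitanda, W. S. Lee, T. Suzuki. Diffusion transformers are provably optimal in-context generators. arXiv:2610.05333.
11. J. Seo, J. Kim. Nonparametric in-context learning under growing geometric complexity. arXiv:2609.31458.
12. T. S. Ferguson. A Bayesian analysis of some nonparametric problems. Ann. Statist., 1973.
13. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
14. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
15. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.
16. B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. FOCS, 2012.
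17. S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inform. Theory, 2010.
18. H. Federer. Curvature measures. Trans. Amer. Math. Soc., 1959.
19. P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom., 2008.
20. E. Aamari, C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. Discrete Comput. Geom., 2018.

## A Notation Table

| Notation | Meaning |
|---|---|
| $L=1/h,\ M=L\mathcal M$ | Scale and rescaled manifold |
| $\lambda=\log(en/L^d)$ | Logarithmic factor, with $1\le\lambda\le L+1$ under (3) |
| $P_x,\ P_x^\perp$ | Tangent and normal projections at $x\in M$ |
| $\nu(x)$ | Mass of the atom of $\nu$ at $x$ |
| $\varphi,\ \bar\Phi$ | Density and upper tail of a scalar standard Gaussian |
| Cell | Member of a fixed partition of $M$ into sets of diameter at most one |

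## B Proofs for Section 4

The auxiliary Lemmas 3–5 are stated in Appendix C.

### B.1 Proof of Lemma 1

By orthogonality of conditional expectation and exchangeability,

$$(n+1)\,\mathcal E_h(m_{\nu_0},\rho)=\mathbb E\sum_i\Big[|x_i-m_{\nu_i}(x_i+Z)|^2-|x_i-m_\rho(x_i+Z)|^2\Big].$$

At the point $x_i+Z$ we have $x_i-m_\nu=(1-w_i)(x_i-m_{\nu_i})$. Replacing each $m_{\nu_i}$ by $m_\nu$ therefore costs at most $2\sum_iQ_i$.

Let $\xi=\sum_j\delta_{x_j}$ and $p=\xi*\phi$. For any bounded $g$,

$$\sum_i\mathbb E_Z|x_i-g(x_i+Z)|^2=\sum_i\mathbb E_Z|x_i-m_\xi(x_i+Z)|^2+\int|g-m_\xi|^2p .$$

Taking $g=m_\nu$ and $g=m_\rho$ bounds the remaining difference by $\int|m_\nu-m_\xi|^2p$. This vanishes if $\eta=0$. If $\eta=1$, put $p'=\mathrm{vol}*\phi$. The law of total variance gives

$$|m_\nu-m_\xi|^2p=\frac{p\,p'^2}{(p+p')^2}|m_{\mathrm{vol}}-m_\xi|^2\le p'\operatorname{tr}\mathrm{Cov}_\nu ,$$

and the right side integrates to $B$. ∎

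### B.2 Proof of Proposition 1

**Step 1: local scales.** Use the cells of Lemma 3. Let $k_i$ be the number of indices $j\in\{0,\dots,n\}$ for which $x_j$ lies in the cell of $x_i$.

- If $k_i\ge2$ or $\eta=1$, let $S_i$ be that cell and put $r_i=1$.
- Otherwise let $S_i$ consist of a nearest other point $x_j$, and put $r_i=\max(1,|x_j-x_i|)$.

In both cases $\nu_i(S_i)\ge ck_i$. Apply Lemma 5 to $(x_i,\nu_i,S_i,k_i,r_i)$ to obtain $\bar v_i,N_i,\Lambda_i$ and $\pi_{i,z}$.

Let $\Pi_i$ be the projection onto $E_i=T_{x_i}M+\mathbb R\bar v_i$, a space of dimension at most $d+1$. Put $\bar u_i=u_i-\log k_i$. Lemma 5 gives

$$\bar u_i(z)\ge-C-r_i|\Pi_iz|-r_i^2/2. \tag{4}$$

We also have

$$k_iw_i(z)\le Ce^{|\Pi_iz|-\bar u_i(z)_+}. \tag{5}$$

Indeed, $k_iw_i\le e^{-\bar u_i}$. This proves (5) when $\bar u_i\ge0$ and, by (4), when $r_i=1$. In the remaining case $k_i=1$ and $w_i\le1$.

Let $V_i(z)=\int|x-x_i|^2d\pi_{i,z}$, so that $|\nabla u_i|^2\le V_i$. Lemma 5 gives $\mathbb E(V_i-\Lambda_i)_+^2\le C$, and (5) gives $\mathbb E(k_iw_i)^2\le C$. By Cauchy–Schwarz,

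$$k_iQ_i\le C\Lambda_i,\qquad \mathbb E\big[k_iw_i|\nabla u_i|^2\mathbf 1\{V_i>2\Lambda_i\}\big]\le C. \tag{6}$$

From each occupied cell choose an index maximizing $Q_i$, and call the set of these indices $\mathcal I$. Then $\sum_iQ_i\le\sum_{\mathcal I}k_iQ_i$.

**Step 2: irregular indices.** The open balls $B(x_i,r_i/2)$ with $r_i>1$ are disjoint, and there are at most $CL^d$ cells. Hence $\sum_{\mathcal I}r_i^d\le CL^d$. Since $1\le r_i\le CL$,

$$\sum_{\mathcal I}r_i^2\le CL^{d'},\qquad d'=\begin{cases}\max(d,2),&\eta=0,\\ d,&\eta=1.\end{cases} \tag{7}$$

For each cell $U$, Lemma 3 gives $\sum_{\mathcal I}e^{-\operatorname{dist}(x_i,U)^2/32}\le C$. Therefore $\sum_{\mathcal I}N_i\le Cn$.

Call $i\in\mathcal I$ *regular* if $r_i^2+\log N_i\le4\lambda$. For an irregular index, either $\log N_i\le r_i^2$ or $\log N_i>2\lambda$. In the second case $\log N_i\le\sqrt{N_i}\le N_ie^{-\lambda}$. By (6), the irregular indices contribute at most

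$$C\sum_{\mathcal I}\big(r_i^2+N_ie^{-\lambda}\big)\le CL^{d'}.$$

**Step 3: the cost of a regular index.** For integers $s\ge1$, let

$$A_{i,s}=\{z:\ |\Pi_iz|\le s,\ \bar u_i(z)\le s,\ V_i(z)\le2\Lambda_i\}.$$

On this set, regularity and Lemma 3(a) give

$$|\nabla u_i|^2\le C\lambda\le CL,\qquad|P_{x_i}^\perp\nabla u_i|\le CV_i/L\le C. \tag{8}$$

Let $R_{i,s}(\zeta)$ be the maximum of $|\nabla u_i|$ on the compact slice $A_{i,s}\cap(\zeta+E_i)$, or zero if the slice is empty. It depends only on $\zeta-\Pi_i\zeta$.

By (4), the values of $\bar u_i$ on the slice lie in an interval $I$ of length at most $Csr_i^2$. A convex function $f$ on a line satisfies $\int|f'|\mathbf 1\{f\in I\}\le2|I|$. Apply this along each of $d$ orthonormal tangent directions, and use (8) for the normal part. The integral of $|\nabla u_i|$ over the slice is then at most $Cs^{d+1}r_i^2$. The volume of the slice is at most $Cs^{d+1}$.

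By (5), the density of $\Pi_iZ$ multiplied by $k_iw_i$ is at most $Ce^{-s}$, where $s$ is the least positive integer with $s\ge\max(|\Pi_iz|,\bar u_i(z))$. Conditioning on $Z-\Pi_iZ$ and using (6), we obtain

$$k_iQ_i\le C+C\sum_{s\ge1}e^{-s}s^{d+1}\,\mathbb E\min\big(R_{i,s}(Z)^2,\ R_{i,s}(Z)\,r_i^2\big). \tag{9}$$

**Step 4: disjoint tubes.** We claim that

$$\sum_{i\text{ regular}}r_i^{d-1}\,\mathbb ER_{i,s}(Z)\le Cs^dL^d. \tag{10}$$

For $s>L$ this follows from (8) and $\sum_{\mathcal I}r_i^d\le CL^d$. Let $s\le L$ and fix $\zeta$. Consider the regular indices with $|\Pi_i\zeta|\le s$ and $R_i:=R_{i,s}(\zeta)>0$.

Choose a maximizer $z_i=\zeta+a_i$ in the slice, so that $|a_i|\le2s$, and put $g_i=\nabla u_i(z_i)$. By (8) and Lemma 3(b), there is a constant $C_1\ge1$ with

$$\operatorname{dist}(x_i+a_i+\theta g_i,\,M)\le C_1s\qquad(0\le\theta\le1). \tag{11}$$

Greedy colouring splits these indices into at most $Cs^d$ classes, each $32C_1s$-separated. Take $i\ne j$ in one class, and set $y=(x_j+z_j)-(x_i+z_i)$. Then

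$$|x_i-x_j|\ge\max(32C_1s,r_i,r_j),\qquad|y|\ge|x_i-x_j|/2 .$$

The function $F(y')=\log\int e^{-|y'-x|^2/2}d\nu(x)$ satisfies, for every index $i$,

$$F(x_i+z)=\log(1+e^{u_i(z)})-|z|^2/2 .$$

Evaluate $F$ at $x_j+z_j$ and at $x_i+z_i$, each time with both indices. This gives

$$u_i(z_i+y)-\tfrac12|z_i+y|^2\le\log k_j+s+1-\tfrac12|z_j|^2,$$

$$u_j(z_j-y)-\tfrac12|z_j-y|^2\le\log k_i+s+1-\tfrac12|z_i|^2 .$$

On adding these, the common noise $\zeta$ cancels:

$$\bar u_i(z_i+y)+\bar u_j(z_j-y)\le2s+2+\langle a_i-a_j,y\rangle+|y|^2\le C|y|^2 .$$

By (4), both $\bar u_j(z_j-y)$ and $\bar u_i(z_i)$ are at least $-C|y|^2$. Convexity gives $\bar u_i(z_i+y)\ge\bar u_i(z_i)+\langle g_i,y\rangle$. Hence $\langle g_i,y\rangle\le C_2|y|^2$ for a constant $C_2\ge1$. Symmetrically, $\langle g_j,-y\rangle\le C_2|y|^2$.

Define the segments

$$\Sigma_i=\{x_i+a_i+\theta g_i:\ 0\le\theta\le1/(4C_2)\}.$$

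For $p\in\Sigma_i$ and $p'\in\Sigma_j$ we have $\langle p'-p,y\rangle\ge|y|^2/2$. Thus $\operatorname{dist}(\Sigma_i,\Sigma_j)\ge|x_i-x_j|/4$.

Put $\varrho_i=\max(r_i,32C_1s)/8$. Within a class, the open $\varrho_i$-neighbourhoods of the segments are disjoint. The $i$th contains at least $cR_i/\varrho_i$ disjoint balls of radius $\varrho_i$ centred on $\Sigma_i$. By (11), each of these contains a ball of radius $\varrho_i/2$ centred on $M$. Comparing volumes in $M$ gives $\sum R_i\varrho_i^{d-1}\le CL^d$ in each class. Therefore

$$\sum_{i\text{ regular}}\mathbf 1\{|\Pi_i\zeta|\le s\}\,R_{i,s}(\zeta)\,r_i^{d-1}\le Cs^dL^d .$$

Now put $\zeta=Z$. The indicator is independent of $R_{i,s}(Z)$ and has mean at least $c$. This proves (10).

**Step 5: summation.** Write $R=R_{i,s}$ and $r=r_i$. By (8),

$$\min(R^2,Rr^2)\le\begin{cases}Rr^{d-1},&d\ge3\text{ or }\eta=1,\\ R^{3/2}r\le C\lambda^{1/4}Rr,&d=2,\\ CLR,&d=1.\end{cases}$$

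Together with (9), (10) and Step 2, this proves both bounds on $\sum_iQ_i$.

**Step 6: the background term.** Let $\eta=1$. We have $\nabla F(y)=m_\nu(y)-y$ and $\nabla^2F=\mathrm{Cov}_\nu-I$. The Laplace–Beltrami operator applied to $x\mapsto F(x+z)$ is therefore

$$\operatorname{tr}\big(P_x\mathrm{Cov}_\nu(x+z)\big)-d+\langle H(x),\,m_\nu(x+z)-x-z\rangle ,$$

where $H$ is the trace of the second fundamental form. This integrates to zero over $M$. Since $|H|\le C/L$, $|m_\nu-x|\le\Gamma L$ and $\mathbb EZ=0$, the tangential part of $B$ is at most $CL^d$.

For the normal part, apply Lemma 5 at $x$ to $\nu$, with $S$ the cell of $x$ and $k=r=1$. Here $\Lambda\le C\log(en)\le CL$. By Lemma 3(a),

$$\mathbb E\operatorname{tr}\big(P_x^\perp\mathrm{Cov}_\nu(x+Z)\big)\le CL^{-2}\,\mathbb E\int|x'-x|^4d\pi_Z\le C .$$

Hence $B\le CL^d$. ∎

### B.3 Proof of Lemma 2

Write $\rho_\omega$ for the normalization of $\nu_\omega$, and $m_\omega=m_{\nu_\omega}$. Note that $\nu\le\nu_\omega\le2\nu$. Each $y$ lies in at most $1/c_1$ of the sets $\Omega_l$, so

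$$\mathcal E_h(G,\rho_\omega)\ge\frac{c_1}{2n}\sum_l\int_{\Omega_l}\mathbb E_\omega|G(y)-m_\omega(y)|^2\,\phi(y-x_l)\,dy .$$

Let $\omega'$ be obtained by changing $\omega_l$ from $0$ to $1$. Then $\rho_{\omega'}\ge\frac n{n+1}\rho_\omega$, so $\rho_{\omega'}^{\otimes n}\ge e^{-1}\rho_\omega^{\otimes n}$. Consequently

$$\mathbb E_\omega|G-m_\omega|^2+\mathbb E_{\omega'}|G-m_{\omega'}|^2\ge\frac1{2e}|m_{\omega'}-m_\omega|^2 .$$

On $\Omega_l$,

$$|m_{\omega'}-m_\omega|=\frac{\phi(y-x_l)}{(\nu_{\omega'}*\phi)(y)}\,|x_l-m_\omega|\ge\frac{c_1R}2 .$$

Averaging over $\omega$ proves the lemma. ∎

**Smooth positive tasks.** Replace each $\delta_x$ by a probability measure with smooth positive density that converges weakly to $\delta_x$. The domination $\rho_{\omega'}\ge\frac n{n+1}\rho_\omega$ is preserved. The noisy densities and posterior means converge pointwise. By Fatou's lemma the lower bound persists, with a smaller constant, also after integration over $h$. Fatou's lemma likewise shows that $\mathcal E_h(\mathcal K,\rho)$ and its integrals over $h$ are weakly lower semicontinuous in $\rho$. It therefore suffices to construct atomic examples.

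### B.4 Proofs of Theorems 1 and 2

The upper bounds follow from Lemma 1 and Proposition 1.

**Lower bound in Theorem 1.** Fix $x_*\in M$ and a large constant $s_0$. By Lemma 3, we can choose $P\asymp L^d$ points $x_l$, with $P\le n/2$, that are $s_0$-separated and at distance at least $cL$ from $x_*$. Choose $x_l'\in M$ with $|x_l'-x_l|=1$. Let $\nu$ give mass one to each $x_l$ and each $x_l'$, and mass $n-2P$ to $x_*$.

Let $\Omega_l$ consist of the points $x_l+z$ with

$$|\langle z,x_l'-x_l\rangle|\le1,\qquad\sum_{x\ne x_l,x_l'}\nu(x)\,|x-x_l|\,\ell_z(x-x_l)\le\frac1{100}.$$

The first condition has probability at least $2/3$. By Lemmas 3 and 4 and $n\le e^L$, the second fails with probability at most $1/4$ once $s_0$ and $L$ are large.

On $\Omega_l$ we have $\ell_z(x_l'-x_l)\in[e^{-3/2},e]$ and $(\nu_\omega*\phi)(x_l+z)\le5\phi(z)$. Hence

$$|m_{\nu_\omega}-x_l|\ge\tfrac15\big(e^{-3/2}|x_l'-x_l|-\tfrac1{50}\big)\ge c .$$

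Lemma 2 gives $\mathcal B_h(\mu)\ge cL^d/n$. The argument is unchanged if all distances shrink by a factor of at most two. Thus the same $\mu$ works at every noise level in $[h,2h]$.

This also proves the lower bound in Theorem 2 for $d\ge3$, and for $d=2$ when $\lambda$ is bounded.

**Curves.** Take $x,x'\in M$ with $|x-x'|\ge cL$, and let $\rho=\frac1n\delta_x+(1-\frac1n)\delta_{x'}$. With probability at least $1/4$ the prompt misses $x$, and then $\mathcal K\equiv x'$. By Lemma 4, $n\ell_Z(x'-x)\le1$ with probability at least $1/2$. In that case $|m_\rho(x+Z)-x'|\ge|x-x'|/2$. So $\mathcal E_h(\mathcal K,\rho)\ge cL^2/n$. This too holds throughout $[h,2h]$.

**Surfaces: the construction.** Let $d=2$ and assume that $\lambda$ is large. Put

$$R_0=2\sqrt\lambda,\qquad q=\lfloor\sqrt{R_0}/10\rfloor .$$

Choose a maximal $10R_0$-separated set of *centres* in $M$. Their number is $P\asymp L^2/\lambda$. Define $R$ by

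$$P\big(e^{R^2/2}+q\big)=n .$$

Then $R^2=2\lambda+O(\log\lambda)$, so $R_0/2\le R\le R_0$.

From each centre, follow geodesics in $q$ equally spaced directions. Place a *satellite* on each at Euclidean distance $R$ from the centre. Since $R^2\le CL$, Lemma 3(b) puts the satellites within $O(1)$ of the vertices of a regular $q$-gon of radius $R$. Their mutual distances are therefore at least $4R/q-C\ge10\sqrt R$.

Let $\nu$ give mass $e^{R^2/2}$ to each centre and mass one to each satellite. Put $\rho=\nu/n$.

**Surfaces: the true posterior.** Fix a satellite $x$ with centre $o$, and let $\xi=\langle Z,x-o\rangle/R$. Then $\xi$ is standard Gaussian and $\nu(o)\ell_Z(o-x)=e^{-R\xi}$. Put

$$W=\sum_{x'\ne x,o}\nu(x')\,(R+|x'-x|)\,\ell_Z(x'-x).$$

We apply Lemma 4 to $W$. The other satellites of $o$ contribute at most $q\sqrt{3R}\,e^{-12R}$ to the sum in that lemma.

Consider another centre, at distance $r\ge10R_0$ from $o$. Its cluster has $q+1$ atoms, each of mass at most $e^{r^2/200}$ and at distance between $0.8r$ and $1.2r$ from $x$. The cluster therefore contributes at most $e^{-r^2/20}$. There are at most $Cr^2$ centres within distance $r$.

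It follows that $\mathbb P(W>e^{-3R})\to0$ as $\lambda\to\infty$. So the event

$$\{1\le\xi\le2,\ W\le e^{-3R}\}$$

has probability at least $1/10$. On it, $|m_\rho(x+Z)-x|\le Re^{-R}+W\le1$.

**Surfaces: the output of attention.** Fix such a value of $Z$. Let $\hat\nu$ be the counting measure of the prompt, which has mean $\nu$. Define $\widehat W$ like $W$, with $\hat\nu$ in place of $\nu$. By direct calculation, Chebyshev's inequality and Markov's inequality respectively,

$$\mathbb P(\hat\nu(x)=0)\ge\tfrac14,\qquad\mathbb P\big(\hat\nu(o)<\tfrac12\nu(o)\big)\le\frac4{\nu(o)},\qquad\mathbb P\big(\widehat W>\tfrac12e^{-2R}\big)\le2e^{-R}.$$

Hence, with probability at least $1/5$,

$$|\mathcal K(x+Z)-o|\le\frac{\widehat W}{\hat\nu(o)\,\ell_Z(o-x)}\le1 .$$

The error is then at least $R-2$. Summing over the satellites gives

$$\mathcal E_h(\mathcal K,\rho)\ge\frac{Pq}{50\,n}(R-2)^2\ge c\,\frac{L^2\lambda^{1/4}}n .\qquad∎$$

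### B.5 Proof of Theorem 3

**Part (a).** Partition $M$ into at most $CL^d$ cells of diameter at most one. For $\eta=0$, Step 1 of B.2 uses nothing else about the cells. Since $N_i\le Cn$, (6) gives $k_iQ_i\le C(r_i^2+\log n)$.

For $1\le r\le\Gamma L$, the points with $r_i>r$ are $r$-separated, so there are at most $C(L/r)^d$ of them. A dyadic sum gives $\sum_{\mathcal I}r_i^2\le CL^d\log L$ for $d\ge2$. Lemma 1 now proves (a).

**Part (b), Step 1: binary subspaces.** Put

$$j=\lceil2\log_2\log n\rceil+1,\quad q=2^j-1,\quad a=64j^{3/2},\quad k=\Big\lfloor\frac{(1-\gamma d)\log n}{4a^2}\Big\rfloor,\quad R^2=4ka^2 .$$

Then $k\to\infty$ and $q\ge k^2$. Let $\mathcal X$ and $\mathcal H$ be the sets of subspaces of $\mathbb F_2^{2j}$ of dimensions $j$ and $j-1$. Each $X\in\mathcal X$ contains $q$ members of $\mathcal H$, and each $H\in\mathcal H$ lies in $2^{j+1}-1$ members of $\mathcal X$. Thus $|\mathcal H|\le|\mathcal X|\le2^{2j^2}$.

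Embed both sets in $\mathbb R^{4^j}$ by $\chi(X)=2^{-j/2}\mathbf 1_X$ and $\chi(H)=2^{1-j/2}\mathbf 1_H$. Three properties follow.

- The vectors $\chi(H)-\chi(X)$ with $H\subset X$ are the normalized nontrivial characters of $X$. They are therefore orthonormal.
- If $H\not\subset X$, then $|\chi(H)-\chi(X)|^2=3-2^{2-j}|H\cap X|\ge2$.
- If $X\ne X'$, then $|\chi(X)-\chi(X')|\ge1$.

Take orthonormal vectors $e_*$ and $e_{\mathbf H}$, for $\mathbf H\in\mathcal H^k$, in an additional factor. Let $S$ consist of the following points:

- the *light* points $(a\chi(X_1),\dots,a\chi(X_k),0)$;
- the *heavy* points $(a\chi(H_1),\dots,a\chi(H_k),\tfrac{\sqrt3}2R\,e_{\mathbf H})$;
- one *reservoir* point $(0,\sqrt{8\log n}\,e_*)$.

At least a third of the points are light. Also $|S|=e^{O(kj^2)}=n^{o(1)}$ and $\operatorname{diam}S\le C\sqrt{\log n}$.

**Step 2: the largest heavy weight.** Fix a light point $x$. Call a heavy point a *neighbour* if $H_i\subset X_i$ for all $i$. There are $m=q^k$ neighbours, and their displacements $v$ from $x$ have norm $R$.

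The variables $G_v=\langle Z,v\rangle/R$ are standard Gaussian. If two distinct neighbours agree in $b$ coordinates, their correlation is $\varrho=b/(4k)\le1/4$.

Define $\tau$ by $m\bar\Phi(\tau)=1$, and put $\theta=\tau/R$. For large $n$,

$$k\log q\le\tau^2\le2k\log q,\qquad\theta\le\tfrac12,\qquad\theta a^2\ge16j^2 .$$

Bounding the bivariate Gaussian log-density by its tangent plane at $(\tau,\tau)$ gives

$$\mathbb P(G_v>\tau,\ G_{v'}>\tau)\le C\tau^{-2}e^{-\tau^2/(1+\varrho)}\le Cm^{-2}e^{\varrho\tau^2}\le Cm^{-2}q^{b/2}.$$

The average of $q^{b/2}$ over all pairs is at most $(1+q^{-1/2})^k\le e$. So the number of neighbours with $G_v>\tau$ has mean one and bounded second moment. It follows that

$$\mathbb P\big(\max_vG_v>\tau\big)\ge c_0 \tag{12}$$

for an absolute constant $c_0>0$. In the other direction, a union bound gives

$$\mathbb P\big(\max_vG_v>\tau+s/\tau\big)\le e^{-s}\qquad(s>0). \tag{13}$$

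**Step 3: all other weights.** For every heavy displacement $v$, put $Y_v=\ell_Z(v)e^{R^2/2-R\tau}$. For a neighbour, $Y_v=e^{R(G_v-\tau)}$, and

$$\mathbb E\min(1,Y_v)\le\bar\Phi(\tau)+\frac{\varphi(\tau)}{R-\tau}\le\frac Cm .$$

At most $m(k2^{2j^2})^b$ heavy points have $H_i\not\subset X_i$ in exactly $b\ge1$ coordinates. Each of them satisfies $|v|^2\ge R^2+ba^2$. Hence

$$\mathbb E\min(1,Y_v)\le\mathbb EY_v^\theta=e^{-\tau^2/2-\theta(1-\theta)(|v|^2-R^2)/2}\le\frac{C\tau}m\,e^{-4j^2b}.$$

The sum of these bounds over all non-neighbours is $o(1)$.

For the other light points $x'$,

$$\sum_{x'\ne x}e^{-|x'-x|^2/8}\le\big(1+2^{2j^2}e^{-a^2/8}\big)^k-1=o(1).$$

By Lemma 4, $\sum_{x'\ne x}\ell_Z(x'-x)\le1$ with probability $1-o(1)$. The same lemma gives $n\ell_Z(v_*)\le1$ with probability $1-o(1)$, where $v_*$ is the displacement of the reservoir.

Combine these estimates with (12), (13) and Markov's inequality. Writing $Y_{\max}$ for the maximum over all heavy points, we obtain an event of probability at least $c_0/2$ on which

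$$0\le\log Y_{\max}\le\frac{CR}\tau,\qquad\sum_vY_v\le CY_{\max},\qquad\sum_{x'\ne x}\ell_Z(x'-x)+n\ell_Z(v_*)\le2 .$$

The middle inequality uses $Y_v\le Y_{\max}\min(1,Y_v)$.

By the pigeonhole principle, there is $s_*\ge0$ for which the subevent $\mathcal A_x$ given by $s_*\le\log Y_{\max}\le s_*+1$ satisfies

$$\mathbb P(\mathcal A_x)\ge c\,\tau/R. \tag{14}$$

The group $GL_{2j}(\mathbb F_2)^k$ acts on $S$ by linear isometries that preserve the three types of points. It is transitive on the light points. We may therefore use the same $s_*$ for every $x$.

**Step 4: the manifold.** Let $\mathbb S$ be the round $d$-sphere of radius $L'=L|S|^{-1/d}=n^{\gamma-o(1)}$, and put $M=S\times\mathbb S$.

The volume of $M$ is $C_dL^d$, its diameter is at most $3L'$, and its reach is at least $a/2\ge1$. For $r\le3L'$,

$$\mathcal N(M,r)\le C_d|S|(L'/r)^d=C_d(L/r)^d .$$

For larger $r$ the covering number is one. Thus $\mathcal M=hM$ has the stated geometry.

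**Step 5: the tasks.** Let $\mathcal G\subset\mathbb S$ be a maximal $s_0$-separated set, for a large constant $s_0$. Let $\nu$ be the product of counting measure on $\mathcal G$ with the following measure on $S$:

- each light point has mass $1$;
- each heavy point has mass $e^{R^2/2-R\tau-s_*}\le n^{(1-\gamma d)/2}$;
- the reservoir has the mass that makes $\nu(M)=n$.

The last choice is possible because the other masses total at most $CL^dn^{(1-\gamma d)/2}=o(n)$.

Apply Lemma 2 to the $P\asymp L^d$ unit atoms $(x,g)$ with $x$ light. Let $\Omega_{(x,g)}$ consist of the points $(x+z,g+z')$ with

$$z\in\mathcal A_x,\qquad\sum_{g'\ne g}\ell_{z'}(g'-g)\le1 .$$

By (14), Lemma 4 and independence, this set has probability at least $c\tau/R$.

Measure posterior weights on $\Omega_{(x,g)}$ relative to the weight of $(x,g)$ under $\nu$. The total weight is at most $C$ under every $\nu_\omega$. The top heavy atom in the layer $g$ has weight $Y_{\max}e^{-s_*}\ge1$, so its posterior probability is at least $c$.

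Along that atom's private direction $e_{\mathbf H}$, every atom has a nonnegative coordinate, and $(x,g)$ has coordinate zero. Hence $|m_{\nu_\omega}-(x,g)|\ge cR$. Lemma 2 yields

$$\mathcal B_h(\mu)\ge c\,\frac{L^d}n\,R\tau\ge c\,\frac{L^d}n\,kj^2\ge c\,\frac{L^d}n\cdot\frac{\log n}{\log\log n}.\qquad∎$$

### B.6 Proof of Corollary 1

Put $h=h(\delta)$. Then $\sigma(\delta)\le h\le2\sigma(\delta)$, and (3) holds for large $n$. The lower bounds follow by inserting the two examples of B.4 that are valid on $[h,2h]$ into (1).

For the upper bounds, rescale by $1/h$ and let $\hat\rho$ be the normalization of $\nu_0$. The mismatched estimation identity [17] applies to the compactly supported laws $\rho$ and $\hat\rho$. After averaging over the prompt, it states that

$$\int_h^\infty\mathcal E_{h'}(m_{\hat\rho},\rho)\,\frac{dh'}{h'}=\mathbb E\,\mathrm{KL}(\rho*\phi\,\|\,\hat\rho*\phi).$$

Given the unordered sample $X_0,\dots,X_n$, the query $Y=X_0+Z$ has density $\bar p=\frac1{n+1}\sum_j\phi(\cdot-X_j)$. Hence $\mathbb E\log(\rho*\phi)(Y)\le\mathbb E\log\bar p(Y)$. Moreover,

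$$\frac{\bar p(Y)}{(\hat\rho*\phi)(Y)}\le\Big(1+\frac{CL^d}n\Big)\big(1+e^{-u_0(Z)}\big).$$

By (4), $k_i\,\mathbb E_Z\log(1+e^{-u_i})\le Cr_i^2$. To see this, use $\log(1+e^{-u})\le e^{-u}$ when $r_i=1$. Otherwise $k_i=1$, and we use $\log(1+e^{-u})\le1+(-u)_+$.

Exchangeability and (7) now bound the expected divergence by $CL^{d'}/n$. The corollary follows from (1). ∎

## C Auxiliary Lemmas

**Lemma 3 (Geometry).** *Under Assumption 1, for $x,x'\in M$:*

*(a) $|P_x^\perp(x'-x)|\le C|x'-x|^2/L$.*

*(b) The second fundamental form has norm at most $C/L$. Hence $|\exp_x(v)-x-v|\le C|v|^2/L$ for $v\in T_xM$.*

*(c) $c\min(r,L)^d\le\mathrm{vol}(M\cap B(x,r))\le Cr^d$ for all $r>0$.*

Part (a) is Theorem 4.18 of [18], and part (b) follows from Proposition 6.1 of [19]. Part (c) is proved in [19, 20] for radii up to a fixed fraction of the reach. It extends to larger radii by monotonicity and the volume bound.

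We use the following consequences of (c). For $\varrho\le L$, a $\varrho$-separated subset of $M$ has at most $C(r/\varrho)^d$ points in any ball of radius $r\ge\varrho$, and a maximal one has $\asymp(L/\varrho)^d$ points. The Voronoi cells of a maximal $\frac12$-separated set have diameter at most one and volume at least $c$. There are at most $CL^d$ such cells, and at most $Cr^d$ of them meet a ball of radius $r\ge1$.

**Lemma 4 (Negligible atoms).** *For finitely many vectors $v$, weights $a_v\ge0$ and $\varepsilon>0$,*

$$\mathbb P\Big(\sum_va_v\ell_Z(v)>\varepsilon\Big)\le\varepsilon^{-1/2}\sum_v\sqrt{a_v}\,e^{-|v|^2/8}.$$

*Proof.* The square root is subadditive and $\mathbb E\sqrt{\ell_Z(v)}=e^{-|v|^2/8}$. Apply Markov's inequality. ∎

**Lemma 5 (Posterior localization).** *Partition $M$ into finitely many cells $U$ of diameter at most one. Let $x\in M$ and $k,r\ge1$. Let $\nu$ be a finite measure on $M$ with $\nu(S)\ge ck$ for some Borel set $S\subset\bar B(x,r)$. Let $\bar v$ be the $\nu$-average of $x'-x$ over $S$, so that $|\bar v|\le r$. Define*

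$$u(z)=\log\int\ell_z(x'-x)\,d\nu(x'),\qquad d\pi_z(x')=e^{-u(z)}\ell_z(x'-x)\,d\nu(x'),$$

$$N=\sum_U(1+\nu(U))\,e^{-\operatorname{dist}(x,U)^2/32},\qquad\Lambda=256\,(r^2+\log N).$$

*Then*

$$u(z)\ge\log k-C+\langle z,\bar v\rangle-\frac{r^2}2,\qquad\mathbb E\int_{|x'-x|^2>\Lambda}|x'-x|^4\,d\pi_Z(x')\le C .$$

*Proof.* The first claim is Jensen's inequality on $S$. It implies $\mathbb Ee^{-u(Z)/2}\le Ce^{3r^2/8}$.

Let $U$ be a cell at distance $\varrho$ from $x$, and pick $v_U\in U-x$. Write $v=x'-x$ and $T=\int_U\ell_Z(v)\,d\nu$. By Cauchy–Schwarz,

$$(\mathbb E\sqrt T)^2\le\mathbb E\big[Te^{-\langle Z,v_U\rangle/2}\big]\,\mathbb Ee^{\langle Z,v_U\rangle/2}=\int_Ue^{(|v-v_U|^2-|v|^2)/4}d\nu\le C\nu(U)e^{-\varrho^2/4}.$$

Since $\pi_Z(U)=Te^{-u}\le1$, a second application gives

$$\mathbb E\pi_Z(U)\le\mathbb E(Te^{-u})^{1/4}\le\big(\mathbb E\sqrt T\cdot\mathbb Ee^{-u/2}\big)^{1/2}\le C(1+\nu(U))\,e^{r^2-\varrho^2/16}.$$

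We have $N\ge1$, so a cell that meets $\{|v|^2>\Lambda\}$ satisfies $\varrho^2\ge\Lambda/4$. Multiply the last bound by $(\varrho+1)^4\le Ce^{\varrho^2/64}$ and sum over these cells. The result is at most $CNe^{r^2-\Lambda/256}=C$. ∎
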